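# Approximation algorithms for double- and multi-row facility layout problems with arbitrary department lengths

Claude

*Autonomous unpublished manuscript*

**Abstract:** In the multi-row facility layout problem, $n$ departments of given lengths are placed in $m$ rows so as to minimize a non-negatively weighted sum of horizontal center-to-center distances. The rows are unbounded and spaces are allowed. We give what are, to our knowledge, the first polylogarithmic approximation guarantees for this problem with two or more rows. Our algorithms are randomized, run in polynomial time, accept arbitrary lengths and never use more than $m$ rows. The guarantees bound the expected cost. First we reduce the problem to weighted linear arrangement on polynomially many vertices with a loss of $O(m^4)$, and we give a reduction in the other direction. With a recent algorithm for linear arrangement, this yields the ratio $O(\sqrt{\log n})$ for the double-row problem and for every fixed number of rows. Second we obtain the ratio $O(\log^3 n\,\log^2(2m))$ when $m$ is part of the input, and $O(\log n)$ if in addition all lengths are equal. Spaces are essential for such results. If they are forbidden and lengths are encoded in binary, it is NP-hard to decide whether a double-row instance has optimal value zero.

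## 1 Introduction

Row layout problems ask where to put the machines of a plant along a straight material-handling path. An instance of the Multi-Row Facility Layout Problem (MRFLP) has a set $V=[n]:=\{1,\dots,n\}$ of departments, positive integer lengths $l_j$, non-negative rational pairwise weights $w_{uv}$, and $m\le n$ rows. All numbers are encoded in binary. We seek a row assignment $r\colon V\to[m]$ and centers $p\colon V\to\mathbb R$ that solve

$$
\min\ c(p):=\sum_{u<v}w_{uv}\,|p_u-p_v|\qquad\text{s.t.}\quad |p_u-p_v|\ge\frac{l_u+l_v}{2}\ \text{ if } u\ne v \text{ and } r(u)=r(v).
$$

This is the model of Anjos, Fischer and Hungerländer [3]. The cases $m=1$ and $m=2$ are the single-row problem (SRFLP) and the double-row problem (DRFLP). The case of unit lengths is the equidistant problem (MREFLP).

We write OPT for the optimal value. A *$\rho$-approximation* is a polynomial-time algorithm, possibly randomized, that always returns a feasible solution and has expected cost at most $\rho\cdot\mathrm{OPT}$.

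**Single-Row Layout.** With one row and unit lengths we obtain weighted Linear Arrangement (LA), whose approximability has been studied intensively. The spreading metrics of Even, Naor, Rao and Schieber [9] led to the ratios $O(\log n)$ [21] and $O(\sqrt{\log n}\log\log n)$ [5, 11]. A recent preprint of Janfaza and Qaempanah [15, Theorem 2] gives a deterministic $O(\sqrt{\log n})$-approximation for non-negative rational weights. Every constant ratio is hard under the Small-Set Expansion Hypothesis [20], and NP-hard according to a recent preprint of Bonnet [4].

**Multi-Row Layout.** Work on several rows goes back to Heragu and Kusiak [14] and has concentrated on heuristics, lower bounds [7] and exact methods [2, 6, 12]. The exact approach of [12] solves double-row instances with up to 16 departments.

For the (MREFLP), it is shown in [3] that some optimal layout lies on the integer grid and needs only a limited number of spaces. This turns the problem into a discrete one to which single-row techniques apply. The authors leave open whether their structural results extend to arbitrary lengths. Dahlbeck, Fischer and Hungerländer [8] study the relation between one and several rows further. They prove that the optimal value of the (MREFLP) is at most the single-row optimum divided by $m$.

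We take up the question behind this line of work: can multi-row layouts with arbitrary lengths be computed essentially as well as single-row layouts? We know of no earlier polylogarithmic guarantee, even for two rows.

**A Toy Example.** Take three departments with $l_1=\ell$, $l_2=l_3=1$ and weights $w_{12}=1$, $w_{23}=\omega\ge1$, $w_{13}=0$. The optimal values for one, two and three rows are

$$
\omega+\tfrac{\ell+1}{2},\qquad \min\{\omega,\tfrac{\ell+1}{2}\},\qquad 0 .
$$

With two rows, either the short departments lie side by side opposite the long one, or they face each other just beyond its end. The single-row optimum can thus exceed the double-row optimum by an arbitrary factor, while one extra row can remove the whole cost. An algorithm has to respect the number of rows exactly, at all length scales at once.

**Contributions.** We prove two main results.

1. For every fixed $m$, the (MRFLP) and (LA) have the same approximability, up to a constant factor and a polynomial change in $n$ (Theorem 3). With [15], the (DRFLP) has an $O(\sqrt{\log n})$-approximation.
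2. If $m$ is part of the input, the (MRFLP) has an $O(\log^3 n\log^2(2m))$-approximation (Theorem 9).

The closest algorithmic results concern objects of equal size. Lee [18] partitions a graph into pieces of bounded size without violating the bound. Kullmann et al. [17] transfer guarantees for (LA) to caterpillar hosts, where distinct vertices are always at distance at least one.

We use the tree decompositions of Räcke [19] and the tree embeddings of Fakcharoenphol, Rao and Talwar [10]. The sampling in Lemma 14 adapts the rounding of Kleinberg and Tardos [16]. Our main new ingredients are a decomposition of a multi-row instance into nested single-row instances, and a linear program that divides the rows among the length scales.

**Outline.** Section 2 separates the choice of centers from the choice of rows and shows why spaces are needed. Section 3 contains the reduction to (LA). Section 4 treats an arbitrary number of rows, including the equidistant case. Section 5 lists open questions.

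## 2 The structure of feasible layouts

We assume $n\ge3$ and $l_1\ge\dots\ge l_n$. For disjoint $A,A'\subseteq V$, let $w(A,A')$ be the total weight between them, and let $w(\delta A):=w(A,V\setminus A)$. Every $f\colon V\to\mathbb R$ satisfies

$$
c(f)=\int_{\mathbb R} w\bigl(\delta\{v: f(v)\ge\theta\}\bigr)\,d\theta. \tag{1}
$$

Throughout, $p^*$ denotes the centers of an optimal layout, and $I_j$ is the open interval of length $l_j$ centered at $p^*_j$. Each point lies in at most $m$ of these intervals. Hence

$$
\sum_{j\in V}|I_j\cap J|\le m\,|J|\qquad\text{for every interval } J. \tag{2}
$$

Our algorithms compute only centers. The next lemma supplies the rows.

**Lemma 1** *Suppose that for every $v\in V$ at most $m$ departments $j$ satisfy $|p_j-p_v|<l_j$. Then a feasible row assignment for $p$ can be found in polynomial time.*

**Proof.** Assign rows in the order $1,\dots,n$. If $j<v$ overlaps $v$, then $|p_j-p_v|<(l_j+l_v)/2\le l_j$. The hypothesis also counts $j=v$, so there are at most $m-1$ such $j$. One row is therefore free for $v$. □

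The layouts constructed below use spaces generously. In the *space-free* double-row problem, also called corridor allocation [1], both rows start at the origin and have no gaps. That problem cannot be approximated within any factor unless P = NP.

**Observation 2** *It is NP-hard to decide whether a space-free double-row instance, with lengths encoded in binary, has optimal value zero.*

**Proof.** Take a Partition instance $x_1,\dots,x_s$ with sum $2X$. Put $M_i=4X\cdot5^i$ and $D=X+\sum_iM_i$. Create departments of lengths $M_i+x_i$ and $M_i$ for each $i$, and two special departments of lengths $2D+2$ and $2$. Only the special pair has positive weight.

The special centers can be aligned if and only if two disjoint sets of ordinary departments differ in length by $D$. This means that there are $\varepsilon_i,\varepsilon_i'\in\{-1,0,1\}$ with

$$
\sum_i(\varepsilon_i+\varepsilon'_i-1)M_i+\Bigl(\sum_i\varepsilon_ix_i-X\Bigr)=0 .
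$$

The first term is a multiple of $4X$ and the second has absolute value at most $3X$, so both must vanish. The coefficients of the $M_i$ lie in $[-3,1]$. By divisibility by 5, the first term vanishes only if all of them are zero. The equation is thus solvable exactly when $\sum_i\varepsilon_ix_i=X$ for some $\varepsilon\in\{0,1\}^s$. □

## 3 Reducing multi-row layouts to linear arrangements

**Theorem 3** *Let $\alpha$ and $\rho$ be non-decreasing functions with values at least 1.*

1. *An $\alpha(n)$-approximation for (LA) yields an $O(m^4\alpha(3n^7))$-approximation for the (MRFLP).*
2. *For every fixed $m$, a $\rho(n)$-approximation for the (MREFLP) with $m$ rows yields a $\frac43\rho(mn)$-approximation for (LA).*

Inserting the algorithm of [15] gives the following.

**Corollary 4** *The (MRFLP) has an $O(m^4\sqrt{\log n})$-approximation.*

The algorithms of [5, 11] give the same bound with an additional factor $\log\log n$. The reduction in part 2 is deterministic, so the hardness results of [4, 20] carry over to every fixed $m$.

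To prove part 1, we surround each department $j$ by a set $S_j$ and keep all centers outside $S_j$ at distance at least $l_j$ from $p_j$. The sets will be nested, and arranging the contents of each one will be a single-row problem.

### 3.1 Choosing a neighborhood for each department

**Lemma 5** *In polynomial time we can find sets $U_j\ni j$, $j\in V$, such that*

1. *every department lies in at most $m$ of the sets;*
2. *$\sum_{i\in U_j,\ i\ge j}l_i\le2(m+1)\,l_j$ for every $j$;*
3. *$\sum_j l_j\,w(\delta U_j)\le2m(m+1)\,\mathrm{OPT}$.*

**Proof.** Solve the following problem over functions $f_j\colon V\to[0,1]$. It is a linear program after the usual linearization of absolute values.

$$
\min\sum_j l_j\,c(f_j)\quad\text{s.t.}\quad f_j(j)=1,\qquad \sum_{i\in V} f_i(v)\le m,\qquad \sum_{i\ge j}l_if_j(i)\le2ml_j\qquad(j,v\in V).
$$

Consider $f_j(v)=\max\{0,\,1-2|p^*_v-p^*_j|/l_j\}$. This value is positive only if $p^*_v\in I_j$, which gives the second constraint. If $i\ge j$ and $p^*_i\in I_j$, then $I_i$ lies in the interval of length $2l_j$ centered at $p^*_j$, so (2) gives the third constraint.

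If $J$ is the interval between $p^*_u$ and $p^*_v$, then $l_j|f_j(u)-f_j(v)|\le2|I_j\cap J|$. By (2), the optimal value of the program is at most $2m\,\mathrm{OPT}$.

Given an optimal solution, let $U_j$ minimize $w(\delta U)$ among the sets $U=\{v:f_j(v)\ge\theta\}$ with $\frac m{m+1}<\theta\le1$. Properties 1 and 2 follow from the constraints. By (1) we have $w(\delta U_j)\le(m+1)c(f_j)$, which gives property 3. □

### 3.2 Nesting the neighborhoods

Starting from $\{V\}$, we refine a partition of $V$ in steps $j=1,\dots,n$. In step $j$, let $X_j$ be the part containing $j$, and let $R_j=X_j\cap U_j$. Choose $S_j$ to minimize

$$
\varphi_j(S)=w(S,V\setminus R_j)+4m\,w(S,R_j\setminus S)\qquad\text{over } j\in S\subseteq R_j .
$$

This is a minimum cut problem. Then split $X_j$ into $S_j$ and the possibly empty set $X_j\setminus S_j$. If a pair $uv$ is first separated in step $j$, put $l(uv)=l_j$. If it is never separated, put $l(uv)=0$.

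The next lemma says that separating the sets $S_j$ is cheap, and that it is also cheap to contract each $S_j$ onto $j$ in the optimal layout.

**Lemma 6** *The sets $S_j$ satisfy*

$$
H:=\sum_{u<v}w_{uv}\,l(uv)\le4m(m+1)\,\mathrm{OPT}, \tag{3}
$$

$$
\sum_{j\in V}\sum_{u\in S_j}w(\{u\},V\setminus S_j)\,|p^*_u-p^*_j|\le4m^2\,\mathrm{OPT}. \tag{4}
$$

**Proof.** From $\varphi_j(S_j)\le\varphi_j(R_j)$ we get

$$
4m\,w(S_j,R_j\setminus S_j)\le w(R_j\setminus S_j,\,X_j\setminus R_j)+w(R_j,V\setminus X_j).
$$

The weight first separated in step $j$ is therefore

$$
w(S_j,X_j\setminus R_j)+w(S_j,R_j\setminus S_j)\le w(\delta U_j)+\tfrac1{4m}\,w(R_j,V\setminus X_j).
$$

A pair $uv$ counted in the last term was separated before step $j$, so $l_j\le l(uv)$. It also has an end in $U_j$, so it is counted for at most $2m$ indices $j$. Multiplying by $l_j$ and summing gives $H\le\sum_jl_jw(\delta U_j)+H/2$. Now (3) follows from Lemma 5.

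For $A\subseteq S_j\setminus\{j\}$, the inequality $\varphi_j(S_j)\le\varphi_j(S_j\setminus A)$ implies

$$
w(A,V\setminus S_j)\le4m\,w(A,S_j\setminus A).
$$

Apply this to $A=\{u\in S_j:|p^*_u-p^*_j|>\theta\}$ and integrate over $\theta\ge0$. The inner sum in (4) is then at most $4m\sum_{\{u,v\}\subseteq S_j}w_{uv}|p^*_u-p^*_v|$. Each pair lies in at most $m$ sets $S_j$, which proves (4). □

Put $S_0=V$. For $i<j$, the set $S_j$ is either contained in $S_i$ or disjoint from it. We define a rooted tree on $\{0,\dots,n\}$ in which the parent of $j$ is the largest $i<j$ with $S_j\subseteq S_i$. The sets of the children of a node are pairwise disjoint.

For $j\ge1$, let $\Lambda_j$ be the sum of $l_i$ over $j$ and its descendants. All these indices $i$ satisfy $i\ge j$ and $i\in U_j$, so

$$
\Lambda_j\le2(m+1)\,l_j. \tag{5}
$$

### 3.3 The single-row instances

In single-row instances we now allow length zero. A solution is an order, and the departments are placed side by side in that order.

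Each node $i$ defines a single-row instance $\mathcal I_i$. Its departments, called *items*, form a partition of $S_i$:

- For each child $j$ of $i$, there is an item $S_j$ with length $2\Lambda_j$ and representative $j$.
- For each $v\in S_i$ that lies in no child's set, there is a *point item* $\{v\}$ with length zero and representative $v$.

The weight between items $A$ and $A'$ is $w(A,A')$. Every department is a point item at exactly one node. Every pair of departments lies in two different items at exactly one node.

**Lemma 7** *The optimal values of $\mathcal I_0,\dots,\mathcal I_n$ sum to at most $32m(m+1)^3\,\mathrm{OPT}$. Any solutions of these instances can be combined in polynomial time into a feasible $m$-row layout that costs at most twice their total cost.*

**Proof.** For each item $A=S_j$, choose $x_A$ uniformly and independently in $I_j$. For a point item $A=\{v\}$, put $x_A=p^*_v$. Order the items of each instance by these values.

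Consider a pair $u\in A$, $v\in A'$ in different items of one instance, with representatives $a$ and $a'$. If $S_j$ is one of the two items, then the pair is separated in step $j$ or earlier, so $l_j\le l(uv)$. By (5), both items have length at most $4(m+1)\,l(uv)$. Moreover,

$$
|x_A-x_{A'}|\le|p^*_a-p^*_{a'}|+l(uv).
$$

Condition on $x_A$ and $x_{A'}$, and let $J$ be the interval between them. Another item $S_h$ falls into $J$ with probability $|I_h\cap J|/l_h$. By (5) and (2), the expected total length between $A$ and $A'$ is at most $4m(m+1)|J|$. The expected distance between the centers of $A$ and $A'$ is thus at most

$$
4(m+1)^2\,l(uv)+4m(m+1)\bigl(|p^*_a-p^*_u|+|p^*_u-p^*_v|+|p^*_v-p^*_{a'}|\bigr).
$$

We multiply by $w_{uv}$, sum, and apply (3) and (4). The expected total cost is at most

$$
16m(m+1)^3\,\mathrm{OPT}+4m(m+1)(1+4m^2)\,\mathrm{OPT}\le32m(m+1)^3\,\mathrm{OPT}.
$$

For the second claim, lay out $\mathcal I_0$ in the given order. Inside the interval of an item $S_j$, leave a margin of length $l_j$ at each end. The remaining length $2\Lambda_j-2l_j$ equals the total length of $\mathcal I_j$, which we lay out there recursively. Let $p_v$ be the position of the point item $\{v\}$.

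The center $p_j$ lies between the margins of $S_j$. No department outside $S_j$ has its center in the interior of the interval of $S_j$. Hence $|p_j-p_v|<l_j$ implies $v\in S_j\subseteq U_j$, and Lemmas 5 and 1 give feasibility.

Finally, let $u$ and $v$ lie in different items of one instance. Then $|p_u-p_v|$ is at most the distance between the item centers plus half the sum of the item lengths. This is at most twice the distance between the item centers. □

### 3.4 From arbitrary lengths to unit lengths

The lengths may be exponentially large, so we cannot simply cut the items into unit pieces.

**Lemma 8** *An $\alpha(n)$-approximation for (LA) yields a $128\,\alpha(3n^7)$-approximation for single-row instances with at most $n$ departments and non-negative integer lengths.*

**Proof.** Here OPT refers to the single-row instance at hand. Note that $Z:=\sum_{u<v}w_{uv}(l_u+l_v)/2\le\mathrm{OPT}$.

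*Step 1: positive integer lengths with sum $N$.* Replace each $v$ by $l_v$ unit copies. Give the weight $w_{uv}/(l_ul_v)$ to every pair consisting of a copy of $u$ and a copy of $v$, for $u\ne v$. Keeping the copies of each department together shows that this instance of (LA) has optimal value at most OPT.

Given an arrangement of the copies, choose one copy of each department uniformly and independently, and order the departments as their chosen copies. Condition on the choices for $u$ and $v$. The expected total length between $u$ and $v$ is then at most the number of copies between the two chosen ones. So the expected cost is at most $Z$ plus the cost of the arrangement, and we obtain the ratio $\alpha(N)+1$.

*Step 2: non-negative integer lengths with sum at most $n^3$.* Sorting by length costs at most $2nZ$, which settles the case $Z=0$. Let $Z>0$. Positive distances are at least $1/2$, so each pair of weight greater than $4nZ$ has distance zero in an optimal order. Both its departments then have length zero. Merging all such pairs preserves the optimal value and leaves total weight at most $2n^3Z$.

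Now raise each zero length to $1/(2n^4)$. This increases the cost of any order by at most $Z$. After scaling by $2n^4$, Step 1 applies with $N\le3n^7$. The resulting ratio is at most $4\alpha(3n^7)$.

*Step 3: arbitrary lengths.* We order sets $Y$ recursively, starting with the set of all departments. If $|Y|=1$ or the total length $\ell$ of $Y$ is zero, we use any order.

Otherwise we round the lengths in $Y$ down to multiples of $\ell/n^3$ and apply Step 2. Let $y_v$ be the resulting centers with respect to the rounded lengths. Cut the line by a uniformly shifted grid of mesh $g=\ell/(3n)$. The departments whose centers share a cell form a *piece*. We keep the order of the pieces and order each piece recursively.

A piece with at least two departments has rounded length at most $2g$. Its true length is therefore at most $2g+\ell/n^2\le3g=\ell/n$. Restoring the true lengths increases a distance by at most $g$, and reordering within the pieces moves each center by at most $3g$.

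So a pair in different pieces ends at distance at most $|y_u-y_v|+7g$. It is split with probability at most $|y_u-y_v|/g$. The expected cost of the pairs split at $Y$ is thus at most $32\,\alpha(3n^7)$ times the optimal value of the rounded instance on $Y$. Pairs that are never split have distance zero.

Fix an optimal order of all departments. Let $\sigma_j$ be the weight of the pairs that have $j$ strictly between them, plus half the weight incident with $j$. Then $\mathrm{OPT}=\sum_jl_j\sigma_j$. Restricting this order to $Y$ bounds the rounded optimum by $\sum l_j\sigma_j$, taken over the $j\in Y$ with $l_j\ge\ell/n^3$.

A department $j$ contributes only when $l_j\le\ell\le n^3l_j$. Since $\ell$ drops by a factor of at least $n$ at each level of the recursion, this happens for at most four sets $Y$. The lemma follows. □

**Proof. (of Theorem 3)** Part 1 follows from Lemma 7 by applying Lemma 8 to $\mathcal I_0,\dots,\mathcal I_n$.

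For part 2, take an instance of (LA) with total weight $W$. Give each vertex $m-1$ companions, each joined to it with weight $4nW$. Putting every vertex in one column with its companions shows that the $m$-row optimum is at most the optimum of (LA).

Given an $m$-row layout, sort the original vertices by their centers. If some companion is at distance at least $1/4$ from its vertex, the layout costs at least $nW$, and no arrangement costs more. Otherwise $v$ and its companions occupy all rows over $[p_v-\frac14,p_v+\frac14]$. Distinct original vertices are then at distance at least $3/4$, so the arrangement costs at most $\frac43c(p)$. □

## 4 Extending the guarantee to any number of rows

The factor $m^4$ makes Theorem 3 weak for large $m$. This section uses a different approach.

**Theorem 9** *The (MRFLP) with $m$ as part of the input has an $O(\log^3n\,\log^2(2m))$-approximation. If the pairs of positive weight form a forest, the ratio is $O(\log^2n\,\log^2(2m))$.*

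We need two known results. For the first in this form, see [23, Sections 15.2 and 15.3].

**Theorem 10 ([19])** *Given $w$, one can compute in polynomial time non-negative weight functions $w^1,\dots,w^N$, each supported on a tree with vertex set $V$, and convex multipliers $\gamma_1,\dots,\gamma_N$, such that for all $A\subseteq V$*

$$
w(\delta A)\le w^i(\delta A)\ \text{ for every } i,\qquad \sum_i\gamma_i\,w^i(\delta A)\le O(\log n)\,w(\delta A).
$$

**Theorem 11 ([10])** *Given a metric $d$ on $V$, one can sample in polynomial time an ultrametric $\tau\ge d$ such that $\mathbb E\,\tau(u,v)\le O(\log n)\,d(u,v)$ for all $u,v$.*

Metrics may have zero distances here. An ultrametric satisfies $\tau(u,v)\le\max\{\tau(u,x),\tau(x,v)\}$.

Until the end of the proof of Theorem 9, we assume that $w$ is supported on a tree $T=(V,E)$. Put

$$
L=\lfloor\log_2m\rfloor+2,\qquad B=2L,\qquad\Gamma=\lceil\log_2n\rceil,
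$$

and note that $B^\Gamma\ge n$. The *level* $k(j)$ of a department is the least integer $k\ge0$ with $l_j\le B^k$. Thus $l_j\le B^{k(j)}<Bl_j$. Let $V_k$ be the set of departments of level $k$, and let $K$ be the highest level.

### 4.1 From row budgets to layouts

A *plan* consists of edge sets $E\supseteq F_0\supseteq F_1\supseteq\cdots$, which are eventually empty, and real *budgets* $t_k(v)\ge0$, which vanish for $k>K$. We require:

- **(P1)** On each component $C$ of $T-F_k$, the function $t_k$ is constant and at least $|C\cap V_k|$.
- **(P2)** $\sum_kt_k(v)\le m$ for every $v\in V$.

Informally, $t_k(v)$ rows are reserved for level $k$ near $v$. Let $C_k(v)$ be the component of $v$ in $T-F_k$. We define the *effective lengths* and their partial sums by

$$
\lambda_j=\frac{B^{k(j)}}{t_{k(j)}(j)}\le B^{k(j)},\qquad \lambda_{<k}(X)=\sum_{j\in X,\ k(j)<k}\lambda_j .
$$

**Lemma 12** *From a plan we can compute in polynomial time a feasible layout in which $p_u=p_v$ for $uv\in E\setminus F_0$, and*

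$$
|p_u-p_v|\le18\,\Gamma B^k+12\,\lambda_{<k}(C_k(u))\qquad\text{for } uv\in F_{k-1}\setminus F_k,\ k\ge1 .
$$

**Proof.** *Grouping.* Take the least $K'>K$ with $F_{K'}=\emptyset$, and let $V$ be the only group of level $K'$. We split each group $G$ of level $k+1$ into groups of level $k$ as follows.

Start with the components of $T-F_k$ inside $G$. A component has class $0$ if its budget $t_k$ is less than 1, and class $i\ge1$ if its budget lies in $[2^{i-1},2^i)$. There are at most $L$ classes. Define the additive set function

$$
\operatorname{size}_k(X)=2\sum_{j\in X\cap V_k}\frac1{t_k(j)}+\frac{\lambda_{<k}(X)}{\Gamma B^k}.
$$

While two sets of the same class both have size at most $1/2$, merge them. The final sets are the groups. At most one group per class has size at most $1/2$, so $G$ splits into at most $L+2\operatorname{size}_k(G)$ groups.

Every group $X$ of level $k$ and every $v\in X$ satisfy

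$$
|X\cap V_k|\le t_k(v),\qquad\lambda_{<k}(X)\le\Gamma B^k+\lambda_{<k}(C_k(v)). \tag{6}
$$

This is clear if $X$ is a single component. Otherwise $X$ has size at most 1, which gives the second inequality. For the first, note that $X\cap V_k$ is empty in class 0. In the other classes we have $t_k(j)\le2t_k(v)$ for all $j\in X$, so $|X\cap V_k|\le t_k(v)\operatorname{size}_k(X)\le t_k(v)$.

*Placement.* A group of level 0 receives an interval of length 1, with all its centers at the midpoint. The interval of a group of level $k\ge1$ consists of the intervals of its subgroups side by side, with a margin of $B^k/2$ at each end.

Centers in different groups of level $k$ are at distance at least $B^k$. So if $j\in V_k$ and $|p_j-p_v|<l_j$, then $j$ lies in the level-$k$ group of $v$. By (6) and (P2), there are at most $m$ such $j$ over all levels. Lemma 1 gives feasibility.

*Distances.* Let $X$ be a group of level $k$ that contains $N_i$ groups of level $i$. Its interval has length $W=\sum_{i\le k}B^iN_i$. For $i<k$ we have $N_i\le LN_{i+1}+2\operatorname{size}_i(X)$. Multiply by $B^i$, sum, and use $L/B=1/2$ to get

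$$
W-B^k\le\frac W2+4\lambda_{<k}(X)+\frac2\Gamma\sum_{i<k}\lambda_{<i}(X).
$$

In the last sum, the terms with $i\ge k-\Gamma$ total at most $\Gamma\lambda_{<k}(X)$. The others total at most $\sum_{i<k-\Gamma}nB^i\le B^k$. Hence $W\le6B^k+12\lambda_{<k}(X)$. The ends of an edge outside $F_k$ share a group of level $k$, so (6) completes the proof. □

### 4.2 A linear program for the budgets

A good plan must cut little weight and keep the effective lengths small. We optimize over each level separately and link consecutive levels through their marginals.

A *configuration of level $k$* consists of a set $F\subseteq E$ and a label $(a,b)$ for each component $C$ of $T-F$. The labels are integers with $0\le a\le b\le m$ and $|C\cap V_k|\le b-a$. The label reserves the rows $a+1,\dots,b$ for level $k$. We write $(a(v),b(v))$ for the label of the component containing $v$.

The linear program has three kinds of variables:

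- A probability distribution $\mu_k$ on the configurations of level $k$, for $0\le k\le K$. We write $\mu_k[\,\cdot\,]$ for the probability of an event and put $x_k(e)=\mu_k[e\in F]$.
- A length $d_e\ge0$ for each $e\in E$. We write $d(u,v)$ for the resulting distance in $T$.
- Numbers $z_{vj}(t,s)\ge0$ for $v,j\in V$, $t\in[m]$ and $s\in\{0,\dots,n\}$. They describe the joint distribution of the budget of $j$ and its distance from $v$ in units of $B^{k(j)}$.

The program is

$$
\min\ \sum_{e\in E}w_e\Bigl(\Gamma d_e+\sum_{k=0}^KB^kx_k(e)\Bigr) \tag{7}
$$

subject to

$$
\mu_{k+1}[b(v)=h]=\mu_k[a(v)=h],\qquad v\in V,\ 0\le h\le m,\ 0\le k<K, \tag{8}
$$

$$
\sum_sz_{vj}(t,s)=\mu_{k(j)}[b(j)-a(j)=t],\qquad v,j\in V,\ t\in[m], \tag{9}
$$

$$
B^{k(j)}\sum_{t,s}s\,z_{vj}(t,s)\le d(v,j),\qquad v,j\in V, \tag{10}
$$

$$
\sum_{j\in V_k}\sum_t\frac{z_{vj}(t,s)}t\le2,\qquad v\in V,\ 0\le k\le K,\ 0\le s<n. \tag{11}
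$$

**Lemma 13** *The program (7)–(11) has optimal value $O(\Gamma B)\,\mathrm{OPT}$. An optimal solution with polynomial support can be found in polynomial time.*

**Proof.** Put $q=4Bp^*$, and apply Theorem 11 to the metric $|q_u-q_v|$. Let $F_k=\{uv\in E:\tau(u,v)>B^k\}$. Since $\tau$ is an ultrametric, each component of $T-F_k$ has $q$-diameter at most $B^k$.

For $v$ in such a component $C$, let $t_k(v)$ be the number of $j\in V_k$ with $|q_j-q_u|\le B^k$ for some $u\in C$. Then (P1) holds. Each $j$ counted here satisfies $|q_j-q_v|\le2B^k$, and hence $|p^*_j-p^*_v|\le B^{k-1}/2<l_j/2$. Thus $p^*_v\in I_j$, which gives (P2).

The set $F_k$ with the labels $a(v)=\sum_{i>k}t_i(v)$ and $b(v)=\sum_{i\ge k}t_i(v)$ is a random configuration of level $k$. Let $\mu_k$ be its distribution. These distributions satisfy (8).

Put $d_{uv}=|q_u-q_v|$ for $uv\in E$. Let $z_{vj}$ be the distribution of the pair

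$$
\Bigl(t_{k(j)}(j),\ \min\bigl\{n,\lfloor|q_j-q_v|/B^{k(j)}\rfloor\bigr\}\Bigr).
$$

Then (9) and (10) hold. For fixed $v$, $k$ and $s<n$, the departments $j\in V_k$ with second coordinate $s$ have $q_j$ in one of two intervals of length $B^k$. If such an interval contains $N$ of them, each has $t_k(j)\ge N$. This proves (11).

We have $\sum_{k:\,B^k<\tau(u,v)}B^k\le2\tau(u,v)$. So the objective value is $O(\Gamma)\,c(q)=O(\Gamma B)\,\mathrm{OPT}$.

Apart from sign conditions, the program has polynomially many constraints. Separation for its dual requires minimizing, over the configurations of one level, a function of the form $\sum_{e\in F}g_e+\sum_vg_v(a(v),b(v))$ with rational coefficients.

This can be done by dynamic programming. Root $T$. For each vertex $v$, label $(a,b)$ and integer $N\le b-a$, compute the cheapest configuration of the subtree at $v$ in which the component of $v$ has this label and contains $N$ departments of $V_k$. Add the children one at a time, either cutting the connecting edge, or keeping the label and adding the counts. The ellipsoid method [13] now gives the second claim. □

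### 4.3 Rounding the linear program

Fix an optimal solution of (7)–(11) with polynomial support.

**Lemma 14** *In polynomial time we can sample a plan in which each $t_k(v)$, $k\le K$, is distributed as $b(v)-a(v)$ under $\mu_k$, and*

$$
\sum_kB^k\Pr[e\in F_k]\le4\sum_kB^kx_k(e)\qquad\text{for all } e\in E.
$$

**Proof.** Independently for each level $k$, list the support of $\mu_k$ by sampling without replacement, with probabilities proportional to $\mu_k$. For any fixed family $\mathcal A$ of positive probability, the first member of $\mathcal A$ in the list has the distribution $\mu_k$ conditioned on $\mathcal A$.

At level $K$, every department chooses the first configuration in the list. At level $k<K$, department $v$ chooses the first configuration in which $a(v)$ equals the value $b(v)$ of its choice at level $k+1$. By (8) and induction, this choice exists and has distribution $\mu_k$.

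Let $t_k(v)$ be the value $b(v)-a(v)$ in the configuration chosen by $v$. The sum of these budgets telescopes, so (P2) holds.

Call an edge $uv$ *intact at level $k$* if $u$ and $v$ choose the same configuration and this configuration does not cut $uv$. Let $F_k$ consist of the edges that fail to be intact at some level between $k$ and $K$, and let $F_k=\emptyset$ for $k>K$. Each component of $T-F_k$, $k\le K$, lies inside one component of a configuration that all its members chose. This gives (P1).

We claim that every edge $e=uv$ satisfies

$$
\Pr[e\in F_k\setminus F_{k+1}]\le2x_k(e). \tag{12}
$$

This is clear for $k=K$. Let $k<K$, and let $\mathcal A_h$ be the family of level-$k$ configurations with $a(u)=h$ or $a(v)=h$.

If $e\notin F_{k+1}$, then $u$ and $v$ have a common value $b(u)=b(v)=h$ at level $k+1$. For a given $h$, this event is independent of the list at level $k$. By (8), it has probability at most $\mu_k[a(u)=h]\le\mu_k[\mathcal A_h]$.

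Suppose this event occurs and the first member of $\mathcal A_h$ does not cut $e$. Then that member has $a(u)=a(v)=h$, both departments choose it, and $e$ is intact. The left side of (12) is therefore at most

$$
\sum_{h:\ \mu_k[\mathcal A_h]>0}\mu_k[\mathcal A_h]\cdot\mu_k[e\in F\mid\mathcal A_h].
$$

Each configuration belongs to at most two families $\mathcal A_h$, which proves (12). Thus $\Pr[e\in F_k]\le2\sum_{i\ge k}x_i(e)$, and summing a geometric series finishes the proof. □

A single sample may give small budgets to many departments at once. We control this by using several samples. For $j\in V$, let $t',t'',t'''$ be independent copies of $b(j)-a(j)$ under $\mu_{k(j)}$. Each is at least 1. Put

$$
\nu_j=B^{k(j)}\,\mathbb E\frac1{\max\{t',t'',t'''\}},\qquad D_k(v)=\{j\in V: k(j)<k,\ d(v,j)\le B^k\}.
$$

**Lemma 15** *For all $v\in V$ and $k\ge1$ we have $\sum_{j\in D_k(v)}\nu_j\le18\,\Gamma B^k$.*

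**Proof.** Fix a level $i<k$. Put $R=B^{k-i}$ and $f(s)=(1+s/R)^{-2}$. For $j\in D_k(v)\cap V_i$, let $(t,s)$ have the distribution $z_{vj}$. By (9), $t$ is distributed as $t'$. By (10), $\mathbb E\,s\le R$.

Suppose that the event $t\le\theta$ has probability $\varepsilon>0$. The conditional mean of $s$ on this event is at most $R/\varepsilon$. Since $f$ is convex and decreasing, Jensen's inequality gives

$$
\mathbb E\bigl[f(s)\mathbf 1_{t\le\theta}\bigr]\ge\varepsilon f(R/\varepsilon)\ge\frac{\varepsilon^3}4=\frac14\Pr\bigl[\max\{t',t'',t'''\}\le\theta\bigr].
$$

Every positive integer $t$ satisfies $1/t=\sum_{\theta\ge1}\mathbf 1_{t\le\theta}/(\theta(\theta+1))$. Hence $\nu_j\le4B^i\,\mathbb E[f(s)/t]$.

We sum over $j$, using (11) for $s<n$ and $|V_i|\le n$ for $s=n$:

$$
\sum_{j\in D_k(v)\cap V_i}\nu_j\le4B^i\Bigl(2\sum_{s\ge0}f(s)+nf(n)\Bigr)\le4B^i\Bigl(2(1+R)+\frac R4\Bigr)\le17B^k .
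$$

We use this bound for the at most $\Gamma$ levels $i\ge k-\Gamma$. All lower levels together contribute at most $nB^{k-\Gamma}\le B^k$. □

**Proof. (of Theorem 9)** First let $w$ be supported on the tree $T$. A forest is completed to a tree by edges of weight zero.

Sample four independent plans $(F^r_k,t^r_k)$, $r=1,\dots,4$, by Lemma 14. Independently, sample $\tau$ for the metric $d$ by Theorem 11, and put $F^0_k=\{uv\in E:\tau(u,v)>B^k\}$. Define

$$
F_k=\bigcup_{r=0}^4F^r_k,\qquad t_k=\frac14\sum_{r=1}^4t^r_k .
$$

This is a plan, because (P1) survives the removal of further edges, and both (P1) and (P2) survive averaging. It has polynomially many levels with $F_k\ne\emptyset$. Let $p$ be the layout from Lemma 12.

Since $F_k\supseteq F^0_k$, every $j\in C_k(u)$ satisfies $d(u,j)\le\tau(u,j)\le B^k$. Therefore

$$
\lambda_{<k}(C_k(u))\le M_k(u):=\sum_{j\in D_k(u)}\lambda_j .
$$

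For each $r\in\{0,\dots,4\}$, at least three of the sampled plans are independent of the sets $(F^r_k)_k$. The averaged budget of $j$ is at least a quarter of its largest budget in these three plans. So, conditionally on $(F^r_k)_k$, the mean of $\lambda_j$ is at most $4\nu_j$. By Lemma 15, the conditional mean of $M_k(u)$ is at most $72\,\Gamma B^k$.

For an edge $e=uv$, Lemmas 12 and 14 and Theorem 11 now give

$$
\begin{aligned}
\mathbb E|p_u-p_v|&\le\sum_{r=0}^4\sum_{k\ge1}\mathbb E\Bigl[\mathbf 1_{e\in F^r_{k-1}}\bigl(18\,\Gamma B^k+12M_k(u)\bigr)\Bigr]\\
&\le O(\Gamma B)\sum_{r=0}^4\sum_{k\ge0}B^k\Pr[e\in F^r_k]\\
&\le O(\Gamma B)\Bigl(\Gamma d_e+\sum_kB^kx_k(e)\Bigr).
\end{aligned}
$$

By Lemma 13, $\mathbb E\,c(p)=O(\Gamma^2B^2)\,\mathrm{OPT}$. This is the claim for forests.

For general weights, run this algorithm on each $w^i$ from Theorem 10. Let $c^i$ be the cost function of $w^i$ and $p^i$ the resulting layout. Return the layout that is cheapest for $w$. Feasibility does not depend on the weights. By (1) we have $c\le c^i$ and $\sum_i\gamma_ic^i\le O(\log n)\,c$. With $p^*$ optimal for $w$, it follows that

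$$
\mathbb E\min_ic(p^i)\le\sum_i\gamma_i\,\mathbb E\,c^i(p^i)\le O(\Gamma^2B^2)\sum_i\gamma_i\,c^i(p^*)\le O(\Gamma^3B^2)\,\mathrm{OPT}.\qquad\square
$$

### 4.4 The equidistant case

With unit lengths there is only one level, and known techniques combine to give a better ratio. We use a partition into small pieces, as in [18], together with a spreading metric rounded by Theorem 11, as in [22].

**Theorem 16** *The (MREFLP) with $m$ as part of the input has an $O(\log n)$-approximation.*

**Proof.** By [3, Theorem 1], some optimal layout has integer centers $p^*$. Its columns partition $V$ into sets of size at most $m$, and the pairs in different columns have total weight at most OPT.

On a tree, dynamic programming finds the cheapest edge set whose removal leaves components of size at most $m$. The weight separated by a partition is half the sum of the cut weights of its parts. So Theorem 10 yields a partition $\mathcal P$ into sets of size at most $m$ that separates weight $O(\log n)\,\mathrm{OPT}$.

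Next minimize $\sum_{u<v}w_{uv}d(u,v)$ over metrics $d$ with

$$
\sum_{j\in V}\max\Bigl\{0,\,1-\frac{d(v,j)}{2s}\Bigr\}\le2sm,\qquad v\in V,\ s\in[n].
$$

This is a linear program, and the metric $|p^*_u-p^*_v|$ is feasible for it. In any feasible metric, a closed ball of integer radius $s\ge1$ contains at most $4sm$ departments.

Sample $\tau\ge d$ by Theorem 11, and intersect the parts of $\mathcal P$ with the closed $\tau$-balls of radius 1. List the resulting sets so that each closed $\tau$-ball of radius at least 1 is consecutive. Pack them into columns in this order, opening a new column whenever the next set does not fit. Any two consecutive columns then hold more than $m$ departments.

Pairs in the same set have distance zero. For another pair $u,v$, put $s=\lceil\max\{1,\tau(u,v)\}\rceil$. The columns strictly between $u$ and $v$ hold at most $4sm$ departments, so $|p_u-p_v|\le8s$. If $\tau(u,v)>1$, this is at most $16\tau(u,v)$. Otherwise it is at most 8, and the pair is separated by $\mathcal P$. Summing and taking expectations proves the theorem. □

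## 5 Conclusions and future work

For a fixed number of rows, arbitrary lengths and spaces do not make row layout harder to approximate than linear arrangement, up to constant factors and a polynomial change in size. Any better polylogarithmic ratio for (LA) carries over to the (DRFLP). For an unrestricted number of rows, a polylogarithmic ratio can still be achieved without an extra row.

These are worst-case results. We have not optimized the constants or tested the algorithms computationally. The proofs rely on unbounded rows and do not cover costs for vertical distances between rows.

Two questions remain open. The first is whether the ratio $O(\log n)$ of Theorem 16 holds for arbitrary lengths. The second is whether the factor $m^4$ in Theorem 3 can be replaced by a polynomial in $\log(2m)$.

## References

[1] A.R.S. Amaral. The corridor allocation problem. Computers & Operations Research, 39(12):3325–3330, 2012.

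[2] A.R.S. Amaral. Optimal solutions for the double row layout problem. Optimization Letters, 7:407–413, 2013.

[3] M.F. Anjos, A. Fischer, and P. Hungerländer. Solution approaches for equidistant double- and multi-row facility layout problems. Les Cahiers du GERAD, Montréal.

[4] É. Bonnet. Constant-factor hardness of treewidth and related parameters. arXiv:2612.04558, 2026.

[5] M. Charikar, M.T. Hajiaghayi, H. Karloff, and S. Rao. $\ell_2^2$ spreading metrics for vertex ordering problems. Algorithmica, 56(4):577–604, 2010.

[6] J. Chung and J. Tanchoco. The double row layout problem. International Journal of Production Research, 48(3):709–727, 2010.

[7] M. Dahlbeck, A. Fischer, and F. Fischer. Decorous combinatorial lower bounds for row layout problems. European Journal of Operational Research, 286(3):929–944, 2020.

[8] M. Dahlbeck, A. Fischer, and P. Hungerländer. A study of the relation between the single-row and the double-row facility layout problem. Optimization Online, 2020.

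[9] G. Even, J. Naor, S. Rao, and B. Schieber. Divide-and-conquer approximation algorithms via spreading metrics. Journal of the ACM, 47(4):585–616, 2000.

[10] J. Fakcharoenphol, S. Rao, and K. Talwar. A tight bound on approximating arbitrary metrics by tree metrics. Journal of Computer and System Sciences, 69(3):485–497, 2004.

[11] U. Feige and J.R. Lee. An improved approximation ratio for the minimum linear arrangement problem. Information Processing Letters, 101(1):26–29, 2007.

[12] A. Fischer, F. Fischer, and P. Hungerländer. New exact approaches to row layout problems. Mathematical Programming Computation, 11:703–754, 2019.

[13] M. Grötschel, L. Lovász, and A. Schrijver. Geometric Algorithms and Combinatorial Optimization. Springer, 1988.

[14] S.S. Heragu and A. Kusiak. Machine layout problem in flexible manufacturing systems. Operations Research, 36(2):258–268, 1988.

[15] A. Janfaza and M. Qaempanah. Approximating static and offline dynamic minimum linear arrangement. arXiv:2612.36378, 2026.

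[16] J. Kleinberg and É. Tardos. Approximation algorithms for classification problems with pairwise relationships: Metric labeling and Markov random fields. Journal of the ACM, 49(5):616–639, 2002.

[17] L. Kullmann, P.L. Trinh, L. Kellerhals, M. Krebs, A. Nichterlein, and S. Schmid. Designing caterpillars for graphs: Approximation and hardness. arXiv:2608.24510, 2026.

[18] E. Lee. Partitioning a graph into small pieces with applications to path transversal. arXiv:1607.05122, 2016.

[19] H. Räcke. Optimal hierarchical decompositions for congestion minimization in networks. In Proceedings of the 40th ACM Symposium on Theory of Computing, 255–264, 2008.

[20] P. Raghavendra, D. Steurer, and M. Tulsiani. Reductions between expansion problems. In Proceedings of the 27th IEEE Conference on Computational Complexity, 64–73, 2012.

[21] S. Rao and A.W. Richa. New approximation techniques for some linear ordering problems. SIAM Journal on Computing, 34(2):388–404, 2005.

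[22] D. Rotter and J. Vygen. $d$-dimensional arrangement revisited. Information Processing Letters, 113(13):498–505, 2013.

[23] D.P. Williamson and D.B. Shmoys. The Design of Approximation Algorithms. Cambridge University Press, 2011.
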